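# Solution paths of nonnegative sparse quadratic minimization beyond Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** For nonnegative variables and a Stieltjes matrix, the ℓ₁-regularization path and a suitable stationary path of the capped ℓ₁-problem are known to have O(n) pieces. We examine how far the Stieltjes assumption can be relaxed among symmetric positive definite matrices. With one positive entry above the diagonal and no upper bounds on the variables, the ℓ₁-path has Θ(n²) pieces in the worst case. With a fixed number k of such entries it can have Ω(n^{k+1}) pieces, but for rational data its size remains polynomial in the input length. The upper bounds hold, more generally, for a Stieltjes matrix minus a positive semidefinite matrix of rank one or k, respectively. Exponential examples of polynomial bit length delimit these results. A single positive entry can force every stationary path of the capped ℓ₁-problem to have 2^{n/2−1} pieces. The ℓ₁-path itself can be exponential if one positive entry is combined with finite upper bounds, or if a rank-one term is added instead of subtracted.

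**Keywords** Sparse optimization · Solution paths · Parametric linear complementarity · Low-rank perturbations

**Mathematics Subject Classification** 90C20, 90C26, 90C31, 90C33

## 1 Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive definite, let $q\in\mathbb R^n$, and let $p,u\in\mathbb R^n_{++}$. We consider three problems that depend on a parameter $\gamma$.

- The nonnegative ℓ₁-problem
$$x(\gamma)\triangleq\operatorname*{argmin}_{x\ge0}\ q^\top x+\tfrac12x^\top Qx+\gamma\,p^\top x.\tag{1}$$
- Its bounded version
$$\operatorname*{minimize}_{0\le x\le u}\ q^\top x+\tfrac12x^\top Qx+\gamma\,p^\top x.\tag{2}$$
- The capped ℓ₁-problem, with the cap normalized to one,
$$\operatorname*{minimize}_{0\le x\le u}\ q^\top x+\tfrac12x^\top Qx+\gamma\sum_{i=1}^np_i\min(x_i,1).\tag{3}$$

The solutions of (1) and (2) are continuous and piecewise affine in $\gamma$. Their *pieces* are the maximal intervals on which they are affine, and adjacent pieces meet at *breakpoints*. A *dstat path* of (3) selects a directional stationary point for each $\gamma$. Paths of local or global minimizers are examples.

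Suppose that $Q$ is a Stieltjes matrix, that is, its off-diagonal entries are also nonpositive. Gómez, He and Pang [6] showed that (2) then has at most $2n+1$ pieces. He, Han, Gómez, Cui and Pang [7, Theorem 21] traced a dstat path of (3) with $O(n)$ pieces. We ask what remains of these bounds when a few entries have the wrong sign.

Let $\mathcal S_k$ consist of the positive definite matrices
$$Q=M-CC^\top,\qquad M\text{ Stieltjes},\quad C\in\mathbb R^{n\times k},\tag{4}$$
and their positive definite limits. This class contains every symmetric positive definite matrix with at most $k$ positive entries above the diagonal (Proposition 1).

### 1.1 Motivation

The Markov random field model in [7] estimates a sparse signal $x$ from noisy observations $a$. Adding $k$ covariates with design matrix $B$ gives the loss
$$\tfrac12(a-x-B\beta)^\top\Sigma^{-1}(a-x-B\beta)+\tfrac12x^\top Lx+\tfrac12\beta^\top R\beta .$$
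Here $\Sigma$ is a diagonal covariance matrix, $L$ is a graph Laplacian, and $R\succ0$ is a prior precision matrix. Eliminating $\beta$ yields (4) with
$$M=\Sigma^{-1}+L,\qquad C=\Sigma^{-1}B(B^\top\Sigma^{-1}B+R)^{-1/2}.$$
Even an intercept generally takes the model out of the Stieltjes class and into $\mathcal S_1$.

### 1.2 Summary of results and outline

The table lists bounds on the worst-case number of pieces.

| Path | Matrix | Lower bound | Upper bound |
|---|---|---|---|
| (1) | one positive entry, or $\mathcal S_1$ | $\lfloor (n-1)/2\rfloor^2$ | $4n^2-2n+1$ |
| (1) | $k$ positive entries, or $\mathcal S_k$, with $k$ fixed | $\Omega(n^{k+1})$ | polynomial in the length of rational input |
| (1) | Stieltjes plus rank one | $2^{\Omega(n)}$ | |
| (2) | one positive entry | $2^{\lfloor n/2\rfloor-1}$ | |
| every dstat path of (3) | one positive entry | $2^{\lfloor n/2\rfloor-1}$ | |

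All lower bounds use rational data of polynomial bit length, with $Q$ close to the identity. In particular, no restoration rule can keep the capped ℓ₁-path of [7] polynomial once a single positive entry is allowed. The path (1) tolerates any fixed number of them. For $k\ge2$ our upper bound is not strongly polynomial, and its exponent is much larger than $k+1$.

Section 2 gives background, and Section 3 proves the convexity property behind both upper bounds. Sections 4 and 5 treat rank one and fixed rank. Section 6 contains the lower bounds.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. Index sets used as subscripts select subvectors and submatrices. In Sections 2–5, $p$ may be any vector and $\gamma$ ranges over $\mathbb R$.

## 2 Background and problem setting

General regularization paths can be exponentially long [4, 9], even with data of polynomial bit length [12]. The linear bounds in [6, 7] rest on least-element theory [1, Sect. 3.11]. Related pivoting bounds are known for M-matrices [3] and for wider classes with a specially chosen parametric direction [11]. In a regularization path the direction is prescribed.

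If $M$ in (4) is diagonal, counting the cells of a hyperplane arrangement in $\mathbb R^{k+1}$ gives $O(n^{k+1})$ pieces. For general $M$, the hyperplanes become boundaries of convex polyhedra and this count no longer applies. Example 17 shows that their convexity alone does not suffice. We know of no earlier polynomial bound for (4), even with $k=1$.

**Proposition 1** *A symmetric positive definite matrix with a Stieltjes principal submatrix of order $n-k$ belongs to $\mathcal S_k$.*

*Proof* Let $Q_{AA}$ be the submatrix and $S=[n]\setminus A$. For large $\theta$ put
$$M=\operatorname{diag}(\theta I,Q_{AA}),\qquad C_{S\bullet}=(\theta I-Q_{SS})^{1/2},\qquad C_{A\bullet}=-Q_{AS}C_{S\bullet}^{-1}.$$
Then $M-CC^\top$ differs from $Q$ only by $-C_{A\bullet}C_{A\bullet}^\top$ in the $AA$ block. This term vanishes as $\theta\to\infty$. □

For fixed $\gamma$, the vector $x(\gamma)$ is continuous in $(Q,q)$. Failure to be affine on an interval is witnessed by three points, so it survives small perturbations. In proving the upper bounds we may therefore assume that (4) holds exactly.

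Put $D=[\,-p\ \ C\,]$. For $y=(\gamma,z)\in\mathbb R^{1+k}$ define
$$X(y)\triangleq\operatorname*{argmin}_{x\ge0}\ (q-Dy)^\top x+\tfrac12x^\top Mx,\qquad h(y)\triangleq z-C^\top X(y),$$
$$K_j\triangleq\{y\mid X_j(y)=0\},\qquad P(\gamma)\triangleq(\gamma,C^\top x(\gamma)).$$
The map $X$ is continuous and piecewise affine.

**Proposition 2** *The following statements hold.*

(a) *Each $X_j$ is convex, and each $K_j$ is a possibly empty polyhedron.*

(b) *$X(P(\gamma))=x(\gamma)$ and $h(P(\gamma))=0$.*

(c) *Where $X$ has support $A$, the map $D^\top X$ agrees with an affine map with Jacobian $G(A)\triangleq D_{A\bullet}^\top M_{AA}^{-1}D_{A\bullet}$. The corresponding $z$-Jacobian of $h$,*
$$H(A)\triangleq I-C_{A\bullet}^\top M_{AA}^{-1}C_{A\bullet},$$
*is positive definite.*

(d) *If $A\subseteq A'$, then $G(A)\preceq G(A')$.*

*Proof* By [1, Sect. 3.11], $X(y)$ is the componentwise least element of $\{x\ge0\mid q-Dy+Mx\ge0\}$. These constraints are jointly linear in $(x,y)$, which gives (a).

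Part (b) follows by comparing optimality conditions. For (c), use $X_A=M_{AA}^{-1}(Dy-q)_A$. By Schur complements, $H(A)\succ0$ is equivalent to $Q_{AA}\succ0$. Finally,
$$y^\top G(A)y=\max\{2x^\top Dy-x^\top Mx\mid \operatorname{supp}(x)\subseteq A\},$$
which gives (d). □

## 3 A convexity property

An *outward normal* of $K_j$ at $y\in K_j$ is a nonzero vector $N=(\nu_0,\nu)\in\mathbb R^{1+k}$ with $N^\top(y'-y)\le0$ for all $y'\in K_j$. We call $\nu$ its *$z$-part*.

**Lemma 3** *Let $\Omega\subseteq\mathbb R^{1+k}$ be open and convex, and let $v\in\mathbb R^k$. Suppose that $v^\top\nu\le0$ for the $z$-part of every outward normal of every $K_j$ at a point of $\Omega$. Then $v^\top h$ is convex on $\Omega$.*

*Proof* Choose a finite hyperplane arrangement such that $X$ is affine on each open chamber. The support of $X$ is then constant on each chamber. It suffices to check convexity across every facet that meets $\Omega$.

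Let $N=(\nu_0,\nu)$ be the unit normal of such a facet, pointing from a chamber with support $A^-$ to one with support $A^+$. By continuity of $X$, the matrix $G(A^+)-G(A^-)$ vanishes on $N^\perp$. It is symmetric, so it equals $\mu NN^\top$ for some scalar $\mu$. The derivative of $v^\top h$ in direction $N$ therefore jumps by $-\mu\,v^\top\nu$.

If $\mu>0$, Proposition 2(d) gives an index $j\in A^+\setminus A^-$. The affine piece of $X_j$ on the plus chamber vanishes on the facet and is positive on its plus side. By convexity, $X_j$ dominates this piece everywhere. Hence $N$ is an outward normal of $K_j$ along the facet, and $v^\top\nu\le0$.

If $\mu<0$, the same argument applied to $-N$ gives $v^\top\nu\ge0$. The jump is thus nonnegative in all cases. □

For a compact interval $W$, let $\widehat W\triangleq\operatorname{conv}P(W)$. Let $\mathcal N_j(W)$ be the set of $z$-parts of outward normals of $K_j$ at points of $\widehat W$. It is nonempty exactly when $\widehat W$ meets the boundary of $K_j$.

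**Corollary 4** *For every $y\in\widehat W$, the vector $h(y)$ lies in the convex cone generated by $\bigcup_j\mathcal N_j(W)$.*

*Proof* Choose an open convex neighborhood $\Omega$ of $\widehat W$ so small that every face of a $K_j$ meeting $\Omega$ also meets $\widehat W$. Every outward normal at a point of $\Omega$ is then an outward normal at a point of $\widehat W$.

Let $v$ lie in the polar of the stated cone. By Lemma 3, $v^\top h$ is convex on $\Omega$. It vanishes on $P(W)$, so $v^\top h(y)\le0$. The cone is finitely generated, and Farkas' lemma completes the proof. □

## 4 Rank one: a quadratic bound

**Theorem 5** *If $Q\in\mathcal S_1$, then the path (1) has at most $4n^2-2n+1$ pieces.*

*Proof* Write $P(\gamma)=(\gamma,z(\gamma))$. For $\gamma$ in the projection $\Delta_i$ of the planar polyhedron $K_i$, let $L_i(\gamma)\le U_i(\gamma)$ be the ends of its vertical section. The function $L_i$ is convex and $U_i$ is concave. Each is either continuous on $\Delta_i$ or identically infinite. Hence
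$$I_{ij}\triangleq\{\gamma\in\Delta_i\cap\Delta_j\mid L_i(\gamma)\le U_j(\gamma)\}$$
is a closed interval, possibly empty.

An *excursion* of $j$ is a bounded component $(a,b)$ of $\{\gamma\mid x_j(\gamma)>0\}$. The chord from $P(a)$ to $P(b)$ lies in $K_j$ and is the graph of an affine function $\bar z$. Thus $z-\bar z$ has no zero in $(a,b)$. So either $z>U_j$ throughout $(a,b)$, or $z<L_j$ throughout. Call the excursion *upper* or *lower* accordingly.

- *Step 1: an upper excursion of $j$ contains an endpoint of some $I_{ij}$ with $i\ne j$.*

  By continuity, $z=U_j$ at $a$ and $b$. If the claim fails, then every index $i$, including $j$, is of one of two kinds.

  (i) $[a,b]\subseteq I_{ij}$. Then $L_i\le\bar z$ at $a$ and $b$, hence on $[a,b]$. A point of $K_i$ strictly above the chord has another point of $K_i$ directly below it. Its outward normals therefore have $\nu\ge0$.

  (ii) $(a,b)\cap I_{ij}=\emptyset$. Then $K_i$ misses the open chord, since a common point would give $L_i\le\bar z\le U_j$.

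  For $[a',b']\subset(a,b)$ and small $\varepsilon>0$, Lemma 3 now applies with $v=-1$ to
  $$\{(\gamma,z)\mid a'<\gamma<b',\ \bar z(\gamma)<z<\bar z(\gamma)+\varepsilon\}.$$
  By continuity, $h$ is concave along the whole chord. It vanishes at both ends, so it is nonnegative on the chord. But $h$ is strictly increasing in $z$ by Proposition 2(c), and $h(P(\gamma))=0$. Hence $z(\gamma)\le\bar z(\gamma)$, a contradiction.

- *Step 2: counting.*

  Replacing $C$ by $-C$ shows that a lower excursion of $i$ contains an endpoint of some $I_{ij}$ with $j\ne i$. Charge each excursion to the endpoint so obtained.

  An endpoint of $I_{ij}$ lies in at most one upper excursion of $j$ and at most one lower excursion of $i$. It cannot lie in both, since that would give $U_j<z<L_i$ there. Thus there are at most $2n(n-1)$ excursions.

  Each set $\{x_j>0\}$ has at most two unbounded components. The support of $x$ therefore changes at no more than $4n(n-1)+2n$ parameter values, and $x$ is affine between them. □

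## 5 Fixed rank: a polynomial bound

We show that a very long path produces $k+2$ vectors in $\mathbb R^k$ with pairwise negative inner products, which is impossible.

Fix $n$ and an integer $\Lambda\ge1$. A *window* is a closed subinterval of $[0,1]$ of length at least $2^{-\Lambda}$ on which $x$ is not affine. Let $T_k$ be the largest number of pairwise disjoint windows, over all $Q\in\mathcal S_k$ and all $q,p$. For $k=0$ the zero set of each $x_j$ is an interval, so $T_0\le2n$. For $k\ge1$ put
$$d=k+1,\qquad \tau=2T_{k-1}+1.$$

### 5.1 Crossing a hyperplane

**Lemma 6** *For any family of pairwise disjoint windows, a hyperplane of $\mathbb R^d$ meets at most $\tau$ of the sets $\widehat W$.*

*Proof* Since $P(W)$ is connected, a hyperplane that meets $\widehat W$ also meets $P(W)$. A hyperplane $\gamma=\text{const}$ meets at most one of these sets. After an orthogonal change of the $z$-coordinates, any other hyperplane has the form $c^\top x=\alpha+\beta\gamma$ along the path, where $c$ is the last column of $C$.

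Let $\tilde x$ be the path (1) for the data
$$\tilde Q=Q+cc^\top\in\mathcal S_{k-1},\qquad \tilde q=q-\alpha c,\qquad \tilde p=p-\beta c.$$
The gradients of the two objectives differ by $c\,(c^\top x-\alpha-\beta\gamma)$. Consequently, $P(\gamma)$ lies on the hyperplane if and only if $c^\top\tilde x(\gamma)=\alpha+\beta\gamma$. In that case $x(\gamma)=\tilde x(\gamma)$.

Take two windows whose arcs meet the hyperplane, and let $V$ be the smallest interval containing both. If $\tilde x$ were affine on $V$, then $c^\top\tilde x-\alpha-\beta\gamma$ would have two zeros and so vanish on $V$. Then $x=\tilde x$ would be affine on $V$, which is false. So $V$ is a window of $\tilde x$. Pairing consecutive windows that meet the hyperplane proves the bound. □

### 5.2 Shifting a window into a common core

The *core* $Z(\mathcal F)$ of a finite family of nonempty compact convex sets is the intersection of all closed half-spaces that meet every member. It lies in every closed convex set that meets every member, and in particular in the convex hull of their union. Enlarging $\mathcal F$ can only enlarge its core.

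We use two classical results from [10]. Helly's theorem says that compact convex sets in $\mathbb R^d$ have a common point if every $d+1$ of them do. John's theorem says that, in suitable affine coordinates, a convex body lies between the balls of radii $1$ and $d$ about the origin. Part (a) below follows the usual proof of the centerpoint theorem.

**Lemma 7** *Suppose that every hyperplane of $\mathbb R^d$, $d\ge2$, meets at most $\tau$ members of $\mathcal F$. Let $Z=Z(\mathcal F)$.*

(a) *If $|\mathcal F|>(d+1)\tau$, then $Z\ne\emptyset$.*

(b) *If $|\mathcal F|\ge10d^3\tau$, then $y+3(S-S)\subseteq\operatorname{int}Z$ for some $S\in\mathcal F$ and some $y\in Z$.*

*Proof* A half-space that meets every member contains all but at most $\tau$ of them. Under the hypothesis of (a), any $d+1$ such half-spaces therefore contain a common member. Apply Helly's theorem to their intersections with $\operatorname{conv}\bigcup\mathcal F$.

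For (b), note that an open half-space disjoint from $Z$ contains at most $(d+1)\tau$ members. Otherwise the core of those members would be a nonempty subset of both the half-space and $Z$. If $Z$ lay in a hyperplane, we would thus have $|\mathcal F|\le(2d+3)\tau$. So $Z$ is a convex body, and we may use John's coordinates $w_1,\dots,w_d$.

Discard the members contained in one of the half-spaces $\pm w_i>d$. Also discard those that meet a hyperplane $w_i=l/(4d)$ with $l$ an integer and $|l|\le4d^2$. The number discarded is at most
$$\big(2d(d+1)+d(8d^2+1)\big)\tau<10d^3\tau.$$
A remaining member $S$ lies in a cube of side $1/(4d)$, so its diameter is at most $1/4$. Take $y$ to be the origin. □

The next lemma is the only place where the lower bound on window lengths is needed. Put
$$s\triangleq10d^3\tau\,(2\Lambda+5).$$

**Lemma 8** *Given $s$ pairwise disjoint windows, let $Z$ be the core of their sets $\widehat W$. Then $\widehat W+(0,g)\subseteq\operatorname{int}Z$ for one of these windows and some $g\in\mathbb R^k$.*

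*Proof* Divide the windows into consecutive blocks of size $10d^3\tau$, numbered from $-\Lambda-2$ to $\Lambda+2$. The *span* of a block is the smallest interval containing it. Its length lies in $[2^{-\Lambda},1]$.

Start at block $0$. Move to an adjacent block whenever its span is less than half as long as the current one. After at most $\Lambda$ moves we stop at a block $i$, whose span $V$ is at most twice as long as either neighboring span.

By Lemma 7(a), blocks $i\pm2$ supply points $y^\pm\in Z$. Their first coordinates lie on opposite sides of $V$, at distance at least $|V|/2$ from it. By Lemma 7(b), block $i$ supplies a window $W$ and a point $y$, with first coordinate in $V$, such that
$$y+3(\widehat W-\widehat W)\subseteq\operatorname{int}Z.$$

Fix $r\in\widehat W$. For a suitable sign and some $\theta\in[1/3,1]$, the point $y'=\theta y+(1-\theta)y^\pm$ has the same first coordinate as $r$. By convexity,
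$$y'+3\theta(\widehat W-\widehat W)\subseteq\operatorname{int}Z.$$
Since $3\theta\ge1$, we may take $(0,g)=y'-r$. □

### 5.3 Pairwise obtuse directions

Fix a finite family of pairwise disjoint windows. Perturb $q$ slightly so that they remain windows and
$$q_j-Q_{jA}Q_{AA}^{-1}q_A\ne0\qquad\text{for all }A\subseteq[n]\text{ and } j\notin A.$$
Strict complementarity then holds in (1) for all but finitely many parameter values. We call the values where it holds *regular*. If $t$ is regular, $X$ has a constant support $A$ near $P(t)$. Writing $H_t=H(A)$, we get
$$h\big(P(t)+\varepsilon(0,g)\big)=\varepsilon H_tg\qquad\text{for small }\varepsilon.\tag{5}$$

A *certificate of order $r$* on a window $W$ consists of a regular $t\in W$, nonzero vectors $g_1,\dots,g_r\in\mathbb R^k$, and a nonempty set $J\subseteq[n]$ such that

- $|J|\le kr+1$, and $\mathcal N_j(W)\neq\emptyset$ for every $j\in J$;
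- each $H_tg_i$ lies in the convex cone generated by $\bigcup_{j\in J}\mathcal N_j(W)$;
- $g_i^\top H_tg_l<0$ whenever $i\ne l$.

**Lemma 9** *Let $m_0=1$ and $m_{r+1}=s\,n^{kr+1}m_r$. The smallest interval $W$ containing $m_r$ consecutive windows of the family carries a certificate of order $r$.*

*Proof* For $r=0$, the support of $x$ is not constant on $W$. So $P(W)$ meets the boundary of some $K_j$. Take $J=\{j\}$ and any regular $t\in W$.

For the inductive step, split $m_{r+1}$ consecutive windows into $s\,n^{kr+1}$ consecutive groups of size $m_r$. Their spans are disjoint windows that carry certificates of order $r$. There are at most $n^{kr+1}$ possible sets $J$, so $s$ of these certificates share the same $J$.

Apply Lemma 8 to these $s$ spans. It yields one of them, $W'$, and a vector $g$ with
$$\widehat{W'}+(0,g)\subseteq\operatorname{int}Z.$$
Let $(t,g_1,\dots,g_r,J)$ be the certificate on $W'$.

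For $j\in J$, the polyhedron $K_j$ meets all $s$ convex hulls, so $Z\subseteq K_j$. The shift $(0,g)$ thus moves every point of $\widehat{W'}$ into the interior of $K_j$. Hence
$$g^\top\nu<0\qquad\text{for all }\nu\in\mathcal N_j(W'),\ j\in J.$$
In particular, $g\ne0$. Each $H_tg_i$ is a nonzero nonnegative combination of such vectors $\nu$, so $g^\top H_tg_i<0$.

We also have $P(t)+(0,g)\in Z\subseteq\widehat W$. By (5) and Corollary 4, $H_tg$ lies in the cone generated by $\bigcup_j\mathcal N_j(W)$. By Carathéodory's theorem, at most $k$ generators suffice. Add their indices to $J$ and put $g_{r+1}=g$. Since $\mathcal N_j(W')\subseteq\mathcal N_j(W)$, this gives a certificate of order $r+1$ on $W$. □

**Theorem 10** *Let $Q\in\mathcal S_k$. Consider any set of breakpoints of (1) that lie in an interval of length $R$ and are pairwise at least $\rho>0$ apart. Its cardinality is at most*
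$$(2n\Lambda)^{14\,(k+2)!},\qquad\text{where }\Lambda=\lceil\log_2(2+2R/\rho)\rceil .$$

*Proof* A Euclidean space of dimension $k$ contains at most $k+1$ vectors with pairwise negative inner products. Since $H_t\succ0$, no certificate of order $k+2$ exists. Lemma 9 gives
$$T_k<m_{k+2}\le\big(s\,n^{k^2+k+1}\big)^{k+2}.$$

If $T_{k-1}\le(2n\Lambda)^{e_{k-1}}$, then $s\le(2n\Lambda)^{e_{k-1}+3k+9}$. Hence $T_k\le(2n\Lambda)^{e_k}$, where
$$e_0=1,\qquad e_k=(k+2)(e_{k-1}+k^2+4k+10).$$
This recurrence gives
$$\frac{e_k}{(k+2)!}=\frac12+\sum_{i=1}^k\frac{i^2+4i+10}{(i+1)!}<14.$$

Finally, center an interval of length $\rho/2$ at each given breakpoint. An affine change of $\gamma$, which alters only $q$ and $p$, turns these intervals into disjoint windows. □

**Corollary 11** *Fix $k$. For rational $(Q,q,p)$ with $Q\in\mathcal S_k$, the number of pieces of (1) is polynomial in the input length, and the whole path can be computed in polynomial time.*

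*Proof* Every breakpoint is a zero of a nonzero affine component of a complementary basic solution. By Cramer's rule, there is a polynomially bounded integer $\beta$ such that the breakpoints lie in $[-2^\beta,2^\beta]$ and are at least $2^{-\beta}$ apart. Theorem 10 bounds their number.

To compute the path, solve (1) to the left of this interval. The support of the solution and a ratio test give the current piece and its right endpoint. Solve (1) again at distance $2^{-\beta-1}$ beyond that endpoint, and repeat. Each rational convex quadratic program can be solved exactly in polynomial time [8]. □

## 6 Lower bounds

The constructions combine three familiar devices: separation of scales as in [9], composition of sawtooth maps as in [13], and the encoding of a signal together with its negative as in monotone circuits [5].

### 6.1 Realizing a recursion by a symmetric matrix

Let $F$ be a strictly lower triangular matrix, let $b$ and $\pi\ge0$ be vectors, and let $\varepsilon\in(0,1/2)$. Assume all are rational. Let $\omega\ge2$ be an integer that bounds the entries of $F,b,\pi$ in absolute value. Put
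$$\Gamma=(1+\omega)^n,\qquad \eta=\frac{\varepsilon}{8n\omega^2\Gamma},\qquad E=\operatorname{diag}(\eta,\eta^2,\dots,\eta^n).$$
For $0\le a\le u$, where $u$ may be infinite, define
$$Q=I-EFE^{-1}-(EFE^{-1})^\top,\qquad q=-Qa-Eb,\qquad p=E(\pi+\eta\mathbf 1).\tag{6}$$
Then $p>0$ and $\|Q-I\|_2\le n\omega\eta\le\varepsilon$. The positive entries of $Q$ above the diagonal correspond exactly to the negative entries of $F$. We call $(F\xi+b)_i$ the *input* of variable $i$.

**Lemma 12** *Let $\gamma\in[1,2]$ and $x=a+E\xi$. Suppose that $x$ solves (2), and put $\lambda=\mathbf 1$. Alternatively, suppose that $x$ is a dstat point of (3) with $u>\mathbf 1$, and let $\lambda_i$ be the indicator of $x_i<1$. In both cases $\|x-a\|_\infty\le\varepsilon$ and*
$$\xi_i=\Pi_i\big((F\xi+b)_i-\gamma\lambda_i\pi_i+e_i\big),\qquad |e_i|\le\varepsilon,\tag{7}$$
*where $\Pi_i$ is the projection onto $[-a_i\eta^{-i},(u_i-a_i)\eta^{-i}]$. In the second case no $x_i$ equals $1$.*

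*Proof* In (3), the strictly concave kink at $x_i=1$ rules out directional stationarity there. In both cases, dividing the $i$th stationarity condition by $\eta^i$ gives the equation in (7) with
$$e_i=\sum_{j>i}\eta^{2(j-i)}F_{ji}\xi_j-\gamma\lambda_i\eta .$$
Thus $\|e\|_\infty\le n\omega\eta(1+\|\xi\|_\infty)$.

Each projection interval contains zero, so forward substitution gives $\|\xi\|_\infty\le\Gamma(3\omega+\|e\|_\infty)$. Since $n\omega\eta\Gamma\le1/2$, it follows that $\|\xi\|_\infty\le6\omega\Gamma+1$. Both error bounds now follow from the choice of $\eta$. □

In particular, $\Pi_i$ can be omitted when $a_i\ge1/2$ and $u_i-a_i\ge1/2$. In every application below, $\log\omega$ and $\log(1/\varepsilon)$ can be taken polynomial in $n$. The data (6) then have polynomial bit length.

### 6.2 The nonnegative ℓ₁-path

**Theorem 13** *Let $k\ge1$, $m\ge2$ and $n=(k+1)(m+1)-1$. There is an instance of (1) with $p>0$ and exactly $k$ positive entries above the diagonal of $Q$ whose path has at least $m^{k+1}$ pieces in $[1,2]$.*

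*Proof* Take $u=\infty$. We first describe (7) with $e=0$. The first variable has input $2$ and $a_1=\pi_1=1$, so $\xi_1=2-\gamma$. All other $\pi_i$ are zero.

Start with the linear form $r_0=\xi_1$. For $l=0,\dots,k$, introduce variables with $a$-value zero,
$$v_{l,i}=(m r_l-i)_+,\qquad i=1,\dots,m-1.$$
If $l<k$, also introduce two variables $c_l,c_l'$ with $a$-value one and a new linear form:
$$c_l=2\sum_{i\text{ odd}}v_{l,i},\qquad c'_l=-c_l,\qquad r_{l+1}=mr_l+2\sum_{i\text{ even}}v_{l,i}+c_l'.$$
There are $n$ variables in all. Each form $r_l$ has nonnegative coefficients, so the only negative entries of $F$ are the $k$ entries that define the $c_l'$.

As $r_l$ traverses $[0,1]$ once, $r_{l+1}$ traverses it $m$ times, in alternating directions. Thus $r_k$ makes $m^k$ traversals, and the variables $v_{k,i}$ cut each of them into $m$ pieces. With $N=m^{k+1}$, the error-free solution $\xi^0$ has a breakpoint at every $1+j/N$ with $0<j<N$.

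The slopes of $\xi^0$ are integers. At each breakpoint, some coordinate therefore has a central second difference, with step $1/(2N)$, of magnitude at least $1/(2N)$.

Forward substitution in (7) gives $\|\xi-\xi^0\|_\infty\le\Gamma\varepsilon$. For $\varepsilon<1/(8N\Gamma)$, these second differences remain nonzero. The true path thus has a breakpoint in each of $N-1$ disjoint open intervals. □

Padding with uncoupled variables gives $\Omega(n^{k+1})$ for all $n$. For $k=1$, Theorems 5 and 13 together give the worst case $\Theta(n^2)$. The minus sign in (4) is essential.

**Corollary 14** *For $n=3k+2$, the path (1) can have at least $2^{k+1}$ pieces with $Q=M+cc^\top$ and $M$ Stieltjes.*

*Proof* Use Theorem 13 with $m=2$, also requiring $\varepsilon<1/(n+1)$. Then $M=Q-\varepsilon\mathbf 1\mathbf 1^\top$ is positive definite and has nonpositive off-diagonal entries. □

### 6.3 The capped and bounded problems

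**Theorem 15** *Let $m\ge1$ and $n=2m+2$. Each of the following occurs for an instance with $p>0$ and exactly one positive entry above the diagonal of $Q$.*

(a) *For every dstat path of (3), at least $2^m$ intervals of continuity are needed to cover $[1,2]$.*

(b) *The path (2) has at least $2^m$ pieces.*

*Proof* Order the variables as $\xi_1,\xi_2,v_1,v_1',\dots,v_m,v_m'$. Take $\pi=\mathbf 1$, $\varepsilon=40^{-m-1}$, $a_1=a_2=1/2$ and $u_1=u_2=2$. Give the first two variables the inputs $0$ and $-2\xi_1$. Without errors,
$$\xi_1=-\gamma,\qquad \xi_2=\gamma.$$
All other entries of $F$ will be nonnegative.

For $\sigma\in\{\pm1\}^m$ put $\rho_l=\sum_{j=l}^m\sigma_j4^{l-j}$. Then
$$2/3<\sigma_l\rho_l<4/3,\qquad \rho_{l+1}=4(\rho_l-\sigma_l).$$

(a) Give the remaining variables $a$-value $1$ and upper bound $2$. Define affine forms
$$r_1=8+6\xi_1,\qquad r_1'=-8+6\xi_2,$$
$$r_{l+1}=12r_l+8v_l',\qquad r_{l+1}'=12r_l'+8v_l .$$
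The inputs of $v_l$ and $v_l'$ are $r_l+\xi_2/2$ and $r_l'+\xi_2/2$. At a dstat point, $v_l$ and $v_l'$ are nonzero. Without errors, (7) reads
$$v_l=r_l+\tfrac\gamma2\operatorname{sign}(v_l),\qquad v'_l=r'_l+\tfrac\gamma2\operatorname{sign}(v'_l).\tag{8}$$

At $\gamma_\sigma=8/(6+\rho_1)\in(1,2)$ we have $r_1=-r_1'=\gamma_\sigma\rho_1$. Suppose that $r_l=-r_l'=\gamma_\sigma\rho_l$. Then $|r_l|>\gamma_\sigma/2+1/6$, so (8) forces
$$\operatorname{sign}(v_l)=\sigma_l=-\operatorname{sign}(v_l').$$
Substituting gives $r_{l+1}=-r_{l+1}'=\gamma_\sigma\rho_{l+1}$.

With errors, the same induction shows that $r_l$ and $r_l'$ deviate from these values by at most $40^l\varepsilon$. Equation (8) acquires a further error of at most $5\varepsilon/2$. The total is below $1/6$, so the signs are still forced.

Every dstat point at $\gamma_\sigma$ therefore has $\operatorname{sign}(v)=\sigma$. Since no $v_l$ vanishes on a dstat path, this sign vector is constant on each interval of continuity. Such an interval contains at most one of the $2^m$ points $\gamma_\sigma$.

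(b) For $i>2$ take $a_i=\eta^i$ and $u_i=2\eta^i$, so that $\Pi_i$ projects onto $[-1,1]$. Use the inputs $2r_l+\xi_2$ and $2r_l'+\xi_2$, where now
$$r_1=4\xi_2-6,\qquad r_1'=4\xi_1+6,$$
$$r_{l+1}=4(r_l+v_l'),\qquad r_{l+1}'=4(r_l'+v_l).$$

At $\gamma_\sigma=(6+\rho_1)/4$, induction gives $r_l=\rho_l$ and $r_l'=-\rho_l$ up to errors of at most $40^l\varepsilon$. Because $|2\rho_l|>4/3$, it also gives $v_l=\sigma_l=-v_l'$ exactly. The margins are strict, so $v=\sigma$ in a neighborhood of $\gamma_\sigma$. Distinct $\sigma$ therefore belong to distinct pieces. □

**Remark 16** Part (a) covers paths of global minimizers as well as the output of any method that traces dstat points. With the same $(Q,q,p)$, the path (1) has $O(n^2)$ pieces by Theorem 5.

### 6.4 The role of symmetry

Proposition 2(a) remains true for complementarity problems with a nonsymmetric M-matrix. The upper bounds do not. The following example uses the link between the tent map and the parabola that also underlies [14].

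**Example 17** Let $m\ge2$. Take variables $z,g_0,g_0',\dots,g_{m-1},g_{m-1}',w$ and affine forms
$$U_0=z+2\gamma-1,\qquad V_0=z,$$
$$U_{l+1}=2(U_l+V_l-1),\qquad V_{l+1}=g_l+g_l'.$$
Then $U_m=2^{m+1}z+\alpha(\gamma)+S$, where $\alpha$ is affine and $S$ is a nonnegative combination of the $g_l,g_l'$. Consider the complementarity problem
$$g_l=(4U_l-3)_+,\qquad g_l'=(4V_l-3)_+,\qquad w=S_+,$$
$$0\le z\ \perp\ 2^{m+1}z+\alpha(\gamma)+w-\tfrac34\ge0 .$$

Its matrix is a lower triangular M-matrix plus a single entry $1$ in position $(z,w)$. Principal submatrices of the triangular part have nonnegative inverses. By the matrix determinant lemma, all principal minors are therefore positive. So the solution is unique, continuous and piecewise affine in $\gamma$ [1].

Let $\gamma=(2j+1)/2^{m+1}$ with $0\le j<2^m$. Put $t_0=\gamma$ and $t_{l+1}=2\min(t_l,1-t_l)$. Setting $z=1-\gamma^2$ gives, by induction,
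$$U_l=1-(1-t_l)^2,\qquad V_l=1-t_l^2.$$
Since $t_m=1/2$, we get $U_m=3/4$, so this is the solution.

For $l<m$ we have $t_l\neq1/2$. Exactly one of $g_l,g_l'$ is positive, according to the side of $1/2$ on which $t_l$ lies, and the other vanishes for nearby parameters. The $2^m$ values of $\gamma$ have different tent-map itineraries [2], so they lie in different pieces. □

**Conclusion.** Without upper bounds on the variables, the nonnegative ℓ₁-path stays polynomial in the input length when a positive semidefinite term of fixed rank is subtracted from a Stieltjes matrix, provided the result is positive definite. For rank one its worst-case size is $\Theta(n^2)$. The bounded ℓ₁-path and the capped ℓ₁ stationary paths can be exponential after one sign violation. For $k\ge2$, we have not determined whether the dependence on bit length can be removed, or whether $n^{k+1}$ is the true order.
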